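\documentclass{siamltex}
\usepackage{amsmath}
\usepackage{amssymb}

\def\Real{\mathbb R}
\def\re{\operatorname{Re}}
\def\im{\operatorname{Im}}
\def\dbar{\bar\partial}
\def\eps{\varepsilon}
\def\up{u^{\uparrow}}
\def\dn{u^{\downarrow}}

\title{The diffraction limit of periodic dielectric slabs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A slab of refractive index $-1$ restores evanescent waves and therefore
images with unlimited resolution. Periodic composites of ordinary
dielectrics restore some evanescent waves too, and one would like to know
how far this can be taken.

We answer this question for two-dimensional lossless slabs in $E$-parallel
polarization at frequency $\omega$, with period $a$, dielectric coefficient
between $1$ and $\rho_1$, and arbitrary thickness and microstructure. As
$a\to\infty$, the largest bandwidth on which all $a$-periodic objects can be
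imaged is $(2/\pi+o(1))\,\omega\sqrt{(\rho_1-1)\log a}$. Above this
threshold, every slab has an object whose image is exponentially small. Below
it, slabs made of two materials image with arbitrarily small error, however
low their contrast.
\end{abstract}

\section{Introduction}

Veselago observed that a flat slab of refractive index $-1$ is a lens
\cite{Veselago}. Pendry found that it also amplifies the evanescent waves
which carry the fine details of an object, so that its image is not subject
to Abbe's diffraction limit \cite{Pendry}. The effect is delicate. Smith
\textit{et al.} showed that small deviations from the ideal material,
absorption among them, restrict the resolution severely \cite{Smith}.

Transparent dielectrics offer another route. Luo \textit{et al.} showed that a
photonic crystal slab can amplify a range of evanescent waves, and related the
attainable resolution to the surface period \cite{Luo}. Dobson and Simeonova
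asked for the best of all periodic slabs whose dielectric coefficient lies
between given bounds \cite{DS}. They proved that an optimal slab exists if
there is some absorption, and computed lossless designs which focus a point
source to a spot of about $0.4$ wavelengths. These designs are made for one
position of the source. The authors identified the lack of translation
invariance as a weakness, and proposed building it into the objective.

A slab which images a source equally well at every lateral position must
reproduce a whole band of transverse wave numbers. The underlying question is
thus how wide this band can be, when the materials are given but the thickness
and the microstructure are free. Cang and Wang recently bounded the resolution
of lenses containing an absorbing constituent in terms of its loss angle
\cite{CangWang}. In a thick lossless slab, however, resonances can be
arbitrarily sharp and all diffraction orders are coupled.

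The question turns out to be related to Landis' problem on the decay of
solutions of $\triangle u+Vu=0$ with bounded $V$. Meshkov constructed complex
potentials which allow decay like $\exp(-c|x|^{4/3})$ \cite{Meshkov}. For real
$V$ in the plane, Logunov \textit{et al.} excluded decay like
$\exp(-C|x|\sqrt{\log|x|})$ for a large constant $C$ \cite{LMNN}. Kukavica and
Xu showed that the logarithm in the estimates of \cite{LMNN} cannot be removed,
by smoothing out the poles of rational functions \cite{KX}. On a
two-dimensional cylinder the decay is at most exponential, as shown by Filonov
and Krymskii \cite{FK}; the standard spectral gap argument gives a rate
proportional to the circumference. These results concern a single solution. A
lens must act correctly on a space of solutions of large dimension.

We prove that for period $a$ and $1\le\rho\le\rho_1$, the limiting bandwidth is
asymptotically
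\[
K_*(a)=\frac{2\omega}{\pi}\sqrt{(\rho_1-1)\log a}.
\]
In any wider band there is an object which is attenuated almost as if the slab
were absent. On any narrower band, a slab of two materials imitates Pendry's
lens for all objects of period $a$, to any desired accuracy. Hence the
refractive index alone sets no limit to the resolution, but the period and the
thickness must grow exponentially with the square of the bandwidth. We know of
no earlier determination of this threshold, even in order of magnitude.

The upper bound rests on a three-lines inequality with a sharp constant. Its
proof takes from \cite[Section 5]{LMNN} the idea of applying the maximum
principle to a weighted complex gradient and recovering $u$ by integration
along a ray. The weight is a nonlinear variant of the Bers--Vekua similarity
factor, which Kenig \textit{et al.} applied to Landis' problem \cite{KSW}. For
the lower bound we first construct fields with one dislocation. This step is
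of the same kind as the constructions in \cite{Meshkov,KX}, but must attain the
exact constant at arbitrarily low contrast. We then show that such fields make
every symplectic transfer matrix attainable. Here we are guided by the
principle that a cocycle with no dominated splitting can be steered \cite{BDP},
and by the Weyl subgroup which San Martin and Tonelli attach to an open
semigroup \cite{SMT}.

As in \cite{DS}, the structures are two-dimensional and the polarization is
$E$-parallel. Section 2 sets up the scattering problem. Section 3 states the
main theorem and proves the upper bound. The lenses are constructed in
Section 4, and Section 5 discusses what remains open.

\section{Model problem}

In a nonmagnetic medium with dielectric coefficient $\rho(x,y)$, the electric
field $(0,0,u)$ satisfies
\begin{equation}\label{helm}
\triangle u+Vu=0,\qquad V=\omega^2\rho .
\end{equation}
We fix $\omega>0$, $\rho_1>1$ and two distances $h,h_1>0$, and put
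\[
V_0=\omega^2,\quad V_1=\omega^2\rho_1,\quad V_m=\frac{V_0+V_1}{2},\quad
\gamma=\frac{4(V_1-V_0)}{\pi^2},
\]
so that $K_*(a)^2=\gamma\log a$. We write $z=y+ix$,
$\partial=\frac12(\partial_y-i\partial_x)$ and
$\dbar=\frac12(\partial_y+i\partial_x)$. Constants $C,c>0$ may depend on the
fixed data and on a tolerance $\eta$. Before Section \ref{sec:transfer} they
never depend on the period or on the slab.

\subsection{Periodic structure}
Let $\mathcal S=\Real/a\mathbb Z$ and $\xi_j=2\pi j/a$. Let
$\beta(\xi)=\sqrt{\omega^2-\xi^2}$ be nonnegative or positive imaginary. We
assume that $\xi_j\neq\omega$ for all $j$. A {\em slab} is a measurable
function $\rho:\mathcal S\times\Real\to[1,\rho_1]$ which equals $1$ outside
$-b<y<0$. The thickness $b>0$ is arbitrary.

An {\em object} $g\in L^1(\mathcal S)$ on the line $y=h$ produces, below that
line, the incident field
\[
u_i=\sum_j\hat g_j\,e^{i\xi_jx-i\beta(\xi_j)(y-h)}.
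\]
A periodic row of point sources is an example. The total field $u$ solves
(\ref{helm}). Above the slab, $u-u_i$ is a sum of the outgoing modes
$e^{i\xi_jx+i\beta(\xi_j)y}$. Below it, $u$ is a sum of the modes
$e^{i\xi_jx-i\beta(\xi_j)y}$. This is the cell problem of \cite{DS} with
quasi-momentum $\alpha=0$, and its variational form in $H^1$ is Fredholm. The
slab is {\em admissible} if the problem is uniquely solvable. We define the
image of $g$, and the distance from object to image, by
\[
\mathcal Ig=u(\cdot,-b-h_1),\qquad d=h+b+h_1 .
\]
The projection onto the Fourier modes with $|\xi_j|\le K$ is denoted by $\Pi_K$.

\subsection{Averaged coefficients}
If $u=\re F$ and $B=\arg F$, then $2Vu/F=V(1+e^{-2iB})$. A rapidly oscillating
real wave therefore sees a complex average of the real coefficient $V$. With
$\langle\cdot\rangle$ denoting the mean over an angle, the possible averages
form the compact convex set
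\[
Z=\left\{\langle v(B)(1+e^{-2iB})\rangle:\ V_0\le v\le V_1\right\}
\subset\mathbb C .
\]
This set is the source of the constant $2/\pi$.

\begin{lemma}\label{lem:Z}
Let $V_0<k^2<V_1$ and $0<\gamma'<\gamma$.

{\rm(a)} The function $H(\sigma)=\max_{W\in Z}\re\, e^{-i\sigma}(W-V_m)$ is given by
\[
H(\sigma)=(V_1-V_0)\langle|\cos B\cos(B+\sigma)|\rangle,
\quad\mbox{and}\quad\langle H\rangle=\gamma .
\]

{\rm(b)} The point $k^2$ lies in $\operatorname{int}Z$. There is a smooth function
$v(B,W)\in(V_0,V_1)$ of an angle $B$ and of $W\in\operatorname{int}Z$ with
$\langle v(B,W)(1+e^{-2iB})\rangle=W$ and $v(\cdot,k^2)=k^2$.

{\rm(c)} There is a smooth loop $W_*(\theta)$ in $\operatorname{int}Z$ with
$\langle(k^2-W_*)e^{-2i\theta}\rangle=\gamma'$.
\end{lemma}

\begin{proof}
We have $\re\, e^{-i\sigma}(1+e^{-2iB})=2\cos B\cos(B+\sigma)$. The maximum in
(a) is attained by taking $v=V_1$ or $v=V_0$ according to the sign of this
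expression. Since $\langle|\cos|\rangle=2/\pi$, the mean of $H$ is $\gamma$.

The averaging map sends the real span of $1$ and $\sin2B$ onto $\mathbb C$. So
the averages of smooth profiles with values in $(V_0,V_1)$ form an open set.
This set is convex and dense in $Z$, hence equal to $\operatorname{int}Z$. Near
each $W$ we can choose such profiles affinely in $W$. A partition of unity
gives (b), if near $k^2$ we use only the choice through the constant profile.

The numbers $\langle(k^2-W_*)e^{-2i\theta}\rangle$ obtained from smooth loops
in $\operatorname{int}Z$ form a convex set, and shifts of $\theta$ show that it
is rotation invariant. By (a), the supremum of their real parts is
$\langle H(2\theta+\pi)\rangle=\gamma$. This proves (c).
\end{proof}

\section{Optimal design}

\subsection{Problem formulation}
We measure a slab by its worst relative error on a band, which is a
translation invariant objective. The optimal value is
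\[
J(a,K)=\inf_{\mbox{\scriptsize admissible slabs}}\ \sup_{g=\Pi_Kg\ne0}
\frac{\|\mathcal Ig-g\|_\infty}{\|g\|_\infty}.
\]
An opaque screen would have error $1$.

\begin{theorem}\label{main}
For each $0<\eta<1$ there are $K_0$ and $a_0$ with the following properties.

{\rm(i)} Take any admissible slab of period $a\ge100$, and let
$\ell=\min(a,2d+100)$. If $K\ge K_0$ and $K\ge(1+\eta)K_*(\ell)$, then there is
an object $g=\Pi_Kg\neq0$ with
\[
\|\mathcal Ig\|_\infty\le e^{-(1-\eta)Kd}\,\|g\|_\infty .
\]

{\rm(ii)} If $a\ge a_0$, there is $K\ge(1-\eta)K_*(a)$ such that, for every
$\eps>0$, some admissible slab with $\rho\in\{1,\rho_1\}$ satisfies
\[
\|\mathcal Ig-\Pi_Kg\|_\infty\le\eps\|g\|_{L^1}
\quad\mbox{for all }g\in L^1(\mathcal S).
\]
In particular, for large $a$,
\begin{align*}
J(a,K)&=0&&\mbox{if }K\le(1-\eta)K_*(a),\\
J(a,K)&\ge1-e^{-(1-\eta)K(h+h_1)}&&\mbox{if }K\ge(1+\eta)K_*(a).
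\end{align*}
\end{theorem}

Short periods are covered in (i) by passing to a multiple. Part (i) also
applies to localized objects. Indeed, let $\chi$ have a smooth, nonnegative,
compactly supported Fourier transform, with $\chi(0)=1$. Then
$\chi(\delta x)g(x)$ is an average of the objects $e^{i\alpha x}g(x)$ with
$\alpha=O(\delta)$. The cell problem depends continuously on $\alpha$, so the
inequality in (i) holds for this object up to $o(1)$ as $\delta\to0$.

The rest of this section proves (i).

\subsection{A three-lines inequality}
Let $a,L\ge100$, $\ell=\min(a,L)$ and $\Sigma=\mathcal S\times[-L,L]$. We
extend $q\in L^\infty(\Sigma)$ by zero, regard it as a periodic function on the
plane, and define the truncated Beurling transforms
\[
S_rq(z)=-\frac1\pi\int_{r<|w|<\ell}\frac{q(z+w)}{w^2}\,dA(w),
\qquad1\le r\le\ell .
\]
Clearly $|S_1q(z')-S_1q(z)|\le C\|q\|_\infty$ when $|z'-z|\le10$.

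\begin{lemma}\label{lem:cauchy}
There is a function $s$, in $W^{1,p}(\Sigma)$ for all $p<\infty$, with
$\dbar s=q$, $|s|\le CL\|q\|_\infty$, and
\begin{equation}\label{taylor}
|s(z')-s(z)-S_1q(z)(z'-z)|\le C\|q\|_\infty\quad\mbox{for }|z'-z|\le10 .
\end{equation}
Furthermore,
\begin{equation}\label{bmo}
\int_{1<|w|<\ell}|S_1q(z+w)-S_{|w|}q(z)|\,\frac{dA(w)}{|w|^2}
\le C\|q\|_\infty\log\ell .
\end{equation}
\end{lemma}

\begin{proof}
Let $s$ be the convolution on the cylinder of $q$ with
\[
E(z)=\frac1a\coth\frac{\pi z}a\quad(a\le L),\qquad
E(z)=\sum_{j\in\mathbb Z}\frac{e^{(z+ija)^2/L^2}}{\pi(z+ija)}\quad(a>L).
\]
The only pole of $E$ on the cylinder is at $0$ and has residue $1/\pi$, so
$\dbar s=q$. On the set $|x|\le a/2$, $|y|\le3L$, both formulas give
\[
\int|E|\le CL,\qquad
\int_{|z|<30}|E|+\int_{|z|>1}|E''|
+\int\Big|E'+\frac{1_{\{|z|<\ell/2\}}}{\pi z^2}\Big|\le C .
\]
The first estimate bounds $s$. For (\ref{taylor}), split the convolution at
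distance $20$ from $z$ and apply Taylor's formula to the far part.

For (\ref{bmo}), consider an annulus $r<|w|<2r$ and let $q_1$ be the restriction
of $q$ to the disk of radius $4r$ about $z$. Comparing kernels gives
$S_1(q-q_1)(z+w)=S_{|w|}q(z)+O(\|q\|_\infty)$. The truncations of the Beurling
transform are uniformly bounded on $L^2(\Real^2)$ \cite[Chapter II]{Stein}, so
$\|S_1q_1\|_{L^2}\le Cr\|q\|_\infty$. Each dyadic annulus therefore contributes
at most $C\|q\|_\infty$.
\end{proof}

\begin{theorem}\label{three}
Let $0<\eta<1$, let $K$ be sufficiently large depending on $\eta,V_0,V_1$, and
suppose that $\gamma\log\ell\le(1-\eta)K^2$. Let $u$ solve (\ref{helm}) near
$\Sigma$, with $V_0\le V\le V_1$, and put
$\mathcal M(y)=\max_x(|u|+|\nabla u|)$. Then
\[
\max_{|y|\le L}e^{-Ky}\mathcal M(y)\le
CKe^{CL/K}\max_{L-6\le|y|\le L}e^{-Ky}\mathcal M(y).
\]
\end{theorem}

\begin{proof}
Since $V$ is real, we may assume that $u$ is real. The function $f=u_y-iu_x$ is
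in $W^{1,p}$ for all $p<\infty$, and
\[
|f|=|\nabla u|,\qquad\dbar f=-Vu/2 .
\]
We construct a weight $\phi$, depending on $u$, such that $fe^{-\phi}$ is
holomorphic near the points where its modulus is largest.

{\em Step 1: the weight.} Tile $\Sigma$ by closed rectangles $Q$ with centers
$z_Q$ and side lengths in $[\frac12,1]$. Let
\[
\mathcal D=\{p\in\mathbb C:\ \re p\ge\tfrac12\sqrt\eta\,K,\ |p|\le2K\}.
\]
For $p\in\mathcal D$ we compare $u$ on $Q$ with a wave of complex frequency $p$
by setting
\[
F_Q=\frac{f(z_Q)}p\,e^{p(z-z_Q)},\qquad
e_Q(p)=\max_Q\frac{|f/p-F_Q|+|u-\re F_Q|}{|F_Q|},
\]
with $e_Q=\infty$ if $f(z_Q)=0$. Let $\chi$ be continuous with values in
$[0,1]$, equal to $1$ up to $K^{-1/2}$ and to $0$ from $2K^{-1/2}$ on. Given
numbers $p_Q\in\mathcal D$, put $\chi_Q=\chi(e_Q(p_Q))$ and define on $Q$
\[
q=-\chi_Q\frac{Vu}{2f}-(1-\chi_Q)\frac{V_m}{4p_Q},\qquad W=-4p_Qq .
\]
The first term is omitted when $\chi_Q=0$. With $B=\arg F_Q$ we have
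\[
W=\chi_QV(1+e^{-2iB})+(1-\chi_Q)V_m+O(K^{-1/2}),
\]
and in particular $\|q\|_\infty\le C/K$. The phase $B$ is affine and
$\partial_xB=\re p_Q\ge cK$. Hence the mean over $Q$ of a bounded periodic
function of $B$ is its angular mean, up to $O(1/K)$. Write
$V=V_m+(V-V_m)$ and use $|V-V_m|\le(V_1-V_0)/2$ as in Lemma \ref{lem:Z}(a). We
find that the mean $W_Q$ of $W$ over $Q$ satisfies
\begin{equation}\label{cellmean}
\re\, e^{-i\sigma}(W_Q-V_m)\le H(\sigma)+CK^{-1/2}\quad\mbox{for all }\sigma.
\end{equation}

The function $q\in L^\infty$ depends continuously on the finitely many $p_Q$,
and $\mathcal D$ is compact and convex. By Brouwer's theorem we can choose the
$p_Q$ so that each is the point of $\mathcal D$ nearest to $K+S_1q(z_Q)$. Fix
this choice, take $s$ from Lemma \ref{lem:cauchy}, and let $\phi=Kz+s$.

{\em Step 2: $p_Q=K+S_1q(z_Q)$.} Fix a center $z$ and put $P_r=K+S_rq(z)$, so that
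$P_\ell=K$. Suppose that $P_{r'}\in\mathcal D$ for $r\le r'\le\ell$. Integrating
the derivative of $P_{r'}^2$ gives
\[
P_r^2-K^2=\frac1{2\pi}\int\frac{P_{|w|}}{p_{Q(w)}}\,\frac{W(z+w)}{w^2}\,dA(w).
\]
The integral is over $r<|w|<\ell$, $z+w\in\Sigma$, and $Q(w)$ is the rectangle
containing $z+w$. We simplify it in three ways.

First, projection onto $\mathcal D$ does not increase distances, so
\[
|P_{|w|}-p_{Q(w)}|\le|S_{|w|}q(z)-S_1q(z+w)|+C/K .
\]
By (\ref{bmo}), replacing $P_{|w|}/p_{Q(w)}$ by $1$ costs $CK^{-2}\log\ell$.
Second, replacing $W$ by its means over the rectangles costs $O(1)$. This is
because the gradient of $w^{-2}$ is integrable on $|w|>1$, and the rectangles
meeting the two boundary circles contribute $O(1)$. Third, subtracting $V_m$
costs $O(1)$. Indeed, for a half-plane whose edge is at distance $t$ from $0$,
the integral of $e^{-2i\theta}d\theta$ over the part of the circle $|w|=r'$
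lying in it is zero for $r'<t$ and $O(t/r')$ for $r'>t$. A strip is a difference
of two half-planes.

Now multiply by any $e^{-i\sigma}$, take real parts, and apply (\ref{cellmean})
with $\sigma+2\arg w$ in place of $\sigma$. Since $H\ge0$ and
$\langle H\rangle=\gamma$, we obtain for large $K$
\[
|P_r^2-K^2|\le(\gamma+CK^{-1/2})\log\ell+C\le(1-\eta/2)K^2 .
\]
Thus $\re P_r\ge\sqrt{\eta/2}\,K$ and $|P_r|\le\sqrt2K$, so $P_r$ is interior to
$\mathcal D$. By continuity in $r$ we get $P_1\in\mathcal D$, which proves the
claim.

It now follows from (\ref{taylor}) that
\begin{equation}\label{linear}
\phi(z)-\phi(z_Q)=p_Q(z-z_Q)+O(1/K)\quad\mbox{for }|z-z_Q|\le10 .
\end{equation}
The function $U=\re\phi$ is single valued on $\Sigma$. Summing (\ref{linear})
along a vertical line gives
\begin{equation}\label{mono}
U(x,y-t)\le U(x,y)-cKt+C\quad\mbox{for }t\ge0 .
\end{equation}

{\em Step 3: the maximum principle.} Let $\tilde f=fe^{-\phi}$ and
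\[
M=\max_\Sigma|\tilde f|,\qquad M_0=\max_{L-6\le|y|\le L}(|f|+K|u|)e^{-U}.
\]
Integrating $u_y$ upward from $y=-L$ and using (\ref{mono}), we obtain
\begin{equation}\label{ubound}
|u|\le CK^{-1}\max(M,M_0)\,e^U\quad\mbox{on }\Sigma .
\end{equation}
Since $|U-Ky|\le CL/K$, it suffices to prove that $M\le M_0$.

Suppose that $M>M_0$. Then
\[
|\dbar\tilde f|=|\tfrac12Vue^{-\phi}+q\tilde f|\le CM/K .
\]
Let $|\tilde f(z_0)|=M$. The disk of radius $6$ about $z_0$ lies in $\Sigma$, and
on it $\tilde f/\tilde f(z_0)$ differs by $O(1/K)$ from a holomorphic function.
That function has real part at most $1+C/K$ and equals $1+O(1/K)$ at the center.
By the Borel--Carath\'eodory inequality, $\tilde f=\tilde f(z_0)(1+O(1/K))$ on
the disk of radius $5$.

Let $Q$ be any rectangle containing $z_0$. By (\ref{linear}),
$f=p_QF_Q(1+O(1/K))$ on this disk, and by (\ref{ubound}), $|u|\le C|F_Q|$ there.
For $z\in Q$, integration of $u_y=\re f$ from $z-1$ to $z$ gives
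\[
|u(z)-\re F_Q(z)|\le C|F_Q(z-1)|+CK^{-1}|F_Q(z)|\le CK^{-1}|F_Q(z)| .
\]
Hence $e_Q(p_Q)\le C/K$, and $\chi_Q=1$. Consequently $\dbar\tilde f=0$ near
$z_0$, and $\tilde f$ is constant near $z_0$. The set $\{|\tilde f|=M\}$ is
therefore open and closed, so it is all of $\Sigma$. This contradicts $M>M_0$.
\end{proof}

\subsection{Objects without an image}
We now prove Theorem \ref{main}(i). Some $\xi_j$ lies in $(K-\sqrt K,K]$. By
counting dimensions, there is $g=\Pi_Kg\ne0$ with
\[
\Pi_{K-\sqrt K}\,\mathcal Ig=0 .
\]
The incident field is a finite sum, so $u$ extends to a solution on the whole
cylinder. Shift $y$ so that the image lies on $y=0$ and the object on $y=d$. Put
\[
L=2d+100,\qquad\tau=K-2\sqrt K,\qquad A=\max_{|y|\le L}e^{-\tau y}\mathcal M(y).
\]
For large $K$, Theorem \ref{three} applies with $\tau$ in place of $K$ and a
smaller $\eta$.

A function $\sigma\in W^{1,3/2}(\Real)$ has an integrable Fourier transform, by
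the Hausdorff--Young and H\"older inequalities. So it acts as a Fourier multiplier
on $L^\infty(\mathcal S)$ with norm at most $C\|\sigma\|_{W^{1,3/2}}$, uniformly
in $a$. We apply this to the vacuum propagators $e^{\pm i\beta(\xi)t}$, multiplied
by $1$, $\xi$ or $\beta(\xi)$, noting that $\beta'\in L^{3/2}_{\rm loc}$. For the
transmitted and the incident field we also insert a smooth cutoff to the unit
neighborhood of $\{|\xi|\ge K-\sqrt K\}$ and of $\{|\xi|\le K\}$, respectively.
The reflected field is propagated from $y=d$, where it equals $u-g$. For
$L-6\le t\le L$ this gives
\begin{align*}
\mathcal M(-t)&\le(KL)^Ce^{-(K-\sqrt K-2)t}\mathcal M(0),\\
\mathcal M(t)&\le(KL)^C\big(e^{(K+1)(t-d)}\|g\|_\infty+\mathcal M(d)\big).
\end{align*}
We have $\mathcal M(0)\le A$, $\mathcal M(d)\le e^{\tau d}A$ and $t-d\ge L/2$. Also
$(KL)^Ce^{CL/K}\le e^{\sqrt KL/4}$ for large $K$. Theorem \ref{three} yields
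\[
A\le e^{\sqrt KL/4}\Big(e^{-(\sqrt K-2)(L-6)}A+e^{-\tau L/2}A
+e^{(2\sqrt K+1)L-Kd}\|g\|_\infty\Big).
\]
For large $K$ the first two terms on the right add up to less than $A/2$. Therefore
\[
\|\mathcal Ig\|_\infty\le A\le e^{3\sqrt KL-Kd}\|g\|_\infty .
\]
Since $d\ge h+h_1$, we have $L\le Cd$, and (i) follows.

\section{Construction of lenses}

Fix $k>0$ with $V_0<k^2<V_1$. The lens will be assembled in the background
$V=k^2$, whose modes are $e^{i\xi_jx\pm\kappa_jy}$ with
$\kappa_j=\sqrt{\xi_j^2-k^2}$ nonnegative or positive imaginary. A {\em block} is
a coefficient $V$ on the cylinder which takes values in a compact subinterval of
$(V_0,V_1)$ and equals $k^2$ for large $|y|$.

Let $n\ge0$ and $\xi_{n+1}>k$. A {\em descent at $n$} is a nonzero real solution
of (\ref{helm}), for some block, such that
\[
e^{-\tau y}u\in H^2(\mathcal S\times\Real)
\quad\mbox{for }\re\kappa_n<\tau<\kappa_{n+1}.
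\]
Equivalently, below the block $u$ consists only of the modes
$e^{i\xi_jx+\kappa_jy}$ with $|j|>n$, and above the block it contains none of
them. We show that descents exist up to the bandwidth $K_*(a)$, and then that
lenses exist up to the first index without a descent.

\subsection{Real fields from complex phases}

\begin{lemma}\label{lem:real}
For each compact $Z'\subset\operatorname{int}Z$ there is $\eps_0>0$ with the
following property. Let $F$ be a smooth complex function on the cylinder with
$\triangle F+k^2F=0$ outside a compact set $X$. Suppose that within distance $1$
of $X$ we have $F\neq0$, and that there $\zeta=\nabla F/F$,
$\lambda=|\im\zeta|^2$ and $W=-\triangle F/F$ satisfy
\begin{equation}\label{slow}
\lambda\ge\frac{k^2}4,\quad W\in Z',\quad|W-k^2|\le\eps_0\lambda,\quad
\sqrt\lambda\,|\nabla^j\zeta|\le\eps_0\ \ (1\le j\le6).
\end{equation}
Then some block has a real solution $u$ with $u=\re F$ outside $X$.
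\end{lemma}

\begin{proof}
Near $X$ write $F=e^{A+iB}$. Since $W=-\zeta\cdot\zeta-\operatorname{div}\zeta$,
the quantities $|\nabla A|^2-\lambda$ and $\nabla A\cdot\nabla B$ are bounded,
$|\zeta|\le C\sqrt\lambda$, and $|\nabla^jW|\le C\eps_0$ for $1\le j\le5$.

Take $v(B,W)$ from Lemma \ref{lem:Z}(b). Its defining property says that the
right side of
\begin{equation}\label{corrector}
w_{BB}+w=(\re W-v)\cos B-(\im W)\sin B
\end{equation}
is orthogonal to $\cos B$ and $\sin B$. Let $w(B,W)$ be the periodic solution
orthogonal to these two functions. It is smooth and vanishes for $W=k^2$, so $w$
and its $B$-derivatives are $O(\eps_0\lambda)$. Put
\[
u_0=e^A(\cos B+\lambda^{-1}w),\qquad r=(\triangle+v)u_0 .
\]
By (\ref{corrector}), $(\triangle+v)\re F=\re((v-W)F)=-e^A(w_{BB}+w)$. Hence
\[
r=e^A\lambda^{-1}\big(2\nabla A\cdot\nabla B\,w_B
+(|\nabla A|^2-\lambda+v)w\big)+\cdots,
\]
where each omitted term comes from $\triangle(e^A\lambda^{-1}w)$ and contains a
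derivative of $\zeta$ or of $W$. From (\ref{slow}),
\[
|\nabla^jr|\le C\eps_0\lambda^{j/2}e^A\qquad(0\le j\le3).
\]
Moreover $e^{-A}u_0-\cos B$ is $O(\eps_0)$, with gradient $O(\eps_0\sqrt\lambda)$.
This has two consequences for small $\eps_0$. The sum
$|\nabla u_0|^2+\lambda u_0^2$ is comparable to $\lambda e^{2A}$. Also, at each
point of $X$ where $e^{-A}|u_0|$ is less than a small constant, a zero of $u_0$
lies within distance $Ce^{-A}|u_0|/\sqrt\lambda$.

We remove the residual on the nodal set by putting
\[
u=u_0-\frac{r\,u_0^2}{2(|\nabla u_0|^2+\lambda u_0^2)},\qquad
\tilde r=(\triangle+v)u .
\]
Then $u=u_0(1+O(\eps_0))$. Where $u_0=0$, the Laplacian of the subtracted term is
$r$, so $\tilde r=0$ there. We also have $|\tilde r|\le C\eps_0e^A$ and
$|\nabla\tilde r|\le C\eps_0\sqrt\lambda\,e^A$. It follows that
$|\tilde r|\le C\eps_0|u|$ on $X$. For small $\eps_0$, the coefficient
$V=v-\tilde r/u$ (with $V=v$ where $u=0$) takes values in a compact subinterval of
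$(V_0,V_1)$, and $\triangle u+Vu=0$. Outside $X$ these formulas reduce to
$u=\re F$ and $V=k^2$, which defines $u$ and $V$ everywhere.
\end{proof}

\subsection{Dislocations}
To pass from the order $n+1$ to the order $n$, a wave must lose one fringe. At low
contrast we can do this at a place where the wave is not evanescent. We create
such a place by lowering the local frequency over many nested annuli.

\begin{proposition}\label{prop:descent}
Let $0<\eta<1$. For all large $a$, there is a descent at every $n$ with
$k<\xi_{n+1}\le(1-\eta)K_*(a)$.
\end{proposition}

\begin{proof}
Take $W_*$ from Lemma \ref{lem:Z}(c) with $\gamma'=(1-\eta)\gamma$. Choose a
compact convex $Z'\subset\operatorname{int}Z$ whose interior contains $k^2$ and
this loop, and let $\eps_0$ be given by Lemma \ref{lem:real}. By the choice of
$W_*$, there is a smooth periodic function $\psi(\theta)$ with
\[
\gamma'e^{2i\theta}(1+i\psi')=k^2-W_* .
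\]

{\em Step 1: lowering the frequency.} Let $K_1$ be large, and then let $\eps_1$ be
small, both independent of $a$ and $n$. Choose a smooth nondecreasing function
$\kappa(t)$, equal to $0$ for $t\le0$ and to $\kappa_{n+1}$ for $t\ge t_*$, such that
\begin{align*}
&|\kappa'|+|\kappa''|\le\eps_1&&\mbox{where }\kappa\le K_1,\\
&(\kappa^2)'=\gamma'\nu(t),\quad0\le\nu\le1,\quad|\nu'|\le\eps_1
&&\mbox{where }\kappa>K_1 .
\end{align*}
To do so, raise $\kappa$ slowly to $\min(K_1,\kappa_{n+1})$, and then keep $\nu=1$
except on two ramps of bounded length. The derivatives of $\kappa$ of orders $1$
to $8$ are then bounded, and
\begin{equation}\label{time}
t_*\le\kappa_{n+1}^2/\gamma'+C\le(1-\eta)\log a+C .
\end{equation}
With $z=y+ix=e^{t+i\theta}$ and $\kappa=\kappa(t)$, define on the plane
\[
\phi_0=i\sqrt{k^2+\kappa^2}\,x+\kappa y+z\kappa'\psi(\theta),\qquad
\zeta_0=\nabla\phi_0,\qquad W_0=-\zeta_0\cdot\zeta_0 .
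\]
Where $\kappa\le K_1$, we have $\zeta_0=(i\sqrt{k^2+\kappa^2},\kappa)+O(\eps_1)$ and
$W_0=k^2+O(K_1\eps_1)$. Where $\kappa>K_1$, the formula
$\dbar=(2\bar z)^{-1}(\partial_t+i\partial_\theta)$ gives
\[
\partial\phi_0=\kappa+O(\kappa^{-1}),\qquad
\dbar\phi_0=-\frac{k^2}{4\kappa}+\frac{\kappa'}2e^{2i\theta}(1+i\psi')
+O(\kappa^{-3}+|\kappa''|).
\]
Since $\kappa\kappa''=\gamma'\nu'/2-\kappa'^2$, in this region
\[
W_0=-4\,\partial\phi_0\,\dbar\phi_0=(1-\nu)k^2+\nu W_*(\theta)+O(K_1^{-2}+\eps_1),
\]
and $|\im\zeta_0|\ge K_1/2$. In both regions, therefore, $\zeta_0$ and $W_0$ satisfy
the first three conditions in (\ref{slow}) with a margin independent of $a$ and $n$.
Also $|\nabla^j\zeta_0|\le C\sqrt{\log a}$ for $0\le j\le6$.

Put $R=a^{\eta/2}$ and $\phi(z)=R\phi_0(z/R)$. Then $\phi=ikx$ for $|z|\le R$. By
(\ref{time}), $\phi=i\xi_{n+1}x+\kappa_{n+1}y$ for $|z|\ge a/8$ when $a$ is large. So
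the restriction of $e^\phi$ to $|x|\le a/2$ is a smooth function on the cylinder.

{\em Step 2: the core.} Let $\Psi_1(x,y)$ be smooth, equal to $\pm y+ky^2+ix$ on a
small disk about $0$, without other zeros, and homogeneous of degree zero outside
the unit disk. The sign determines its winding number, which is $1$ or $-1$. Put
$\Psi(x,y)=\Psi_1(\delta^2x,\delta y)$. On the open ellipse $\mathcal E$
corresponding to the small disk, $\Psi e^{ikx}$ solves $\triangle F+k^2F=0$ exactly.
This is the edge dislocation of Nye and Berry \cite{NB}. Within distance $1$ of the
complement of $\mathcal E$, the derivatives of $\log\Psi$ of orders $1$ to $7$ are
$O(\delta)$. Fix $\delta$ so small that $\Psi e^{ikx}$ satisfies (\ref{slow}) there.
The same derivatives are $O(1/|z|)$ at infinity.

{\em Step 3: closing up.} Extend $\Psi$ from $|z|\le a/4$ to the cylinder so that,
for $|z|\ge a/8$, it is a fixed smooth nonvanishing function of $z/a$, equal to $1$
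for $y\le-a$ and to $e^{-2\pi ix/a}$ for $y\ge a$. The only obstruction is the
winding number, and we choose the sign in Step 2 to remove it. Let $\Theta(t)$ be
smooth, equal to $0$ for $t\le1$ and to $t$ for $t\ge2$. Define
\[
F=\Psi\exp\big(\phi+(\kappa_n-\kappa_{n+1})\,a\,\Theta(y/a)\big).
\]
Then $F=e^{i\xi_{n+1}x+\kappa_{n+1}y}$ for $y\le-a$, and $F=e^{i\xi_nx+\kappa_ny}$ for
$y\ge2a$. For $|z|\le R$ we have $F=\Psi e^{ikx}$. Note that
\[
|\kappa_{n+1}-\kappa_n|^2\le\xi_{n+1}^2-\xi_n^2\le Ca^{-1}\sqrt{\log a}.
\]
Hence, for $|z|\ge R$, the vector $\nabla F/F$ equals $\zeta_0(z/R)+O(a^{-c})$, and
its derivatives of orders $1$ to $6$ are $O(a^{-c})$. As
$|\zeta_0|\le C\sqrt{\log a}$, conditions (\ref{slow}) hold there for large $a$.
Lemma \ref{lem:real}, with $X=\{|y|\le2a\}\setminus\mathcal E$, gives the descent.
\end{proof}

\subsection{Transfer matrices}\label{sec:transfer}
From now on $a$ is large and fixed, and constants may depend on it. We may assume
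that $k\ne\xi_j$ for all $j$, since of two values of $k$ with irrational ratio,
fixed in advance, at least one has this property. Define $n_0$ by
$\xi_{n_0}<k<\xi_{n_0+1}$.

The symbol of $e^{-\tau y}(\triangle+k^2)e^{\tau y}$ satisfies
\[
|(\tau+i\sigma)^2-\kappa_j^2|\ge|\tau^2-(\re\kappa_j)^2|\qquad(\sigma\in\Real).
\]
So $\triangle+k^2:e^{\tau y}H^2\to e^{\tau y}L^2$ is invertible whenever
$\re\kappa_n<\tau<\kappa_{n+1}$. If $n$ is large and
$\tau^2=(\kappa_n^2+\kappa_{n+1}^2)/2$, the lower bound exceeds $V_1-V_0$, and there
is no descent at $n$. Let $N\ge n_0$ be the {\em first index without a descent}. By
Proposition \ref{prop:descent},
\begin{equation}\label{Nlarge}
\xi_{N+1}>(1-\eta)K_*(a).
\end{equation}
Fix $\tau\in(\re\kappa_N,\kappa_{N+1})$. For every block, $\triangle+V$ is an
injective compact perturbation of $\triangle+k^2$ between these weighted spaces, and
is therefore invertible.

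Call the orders $|j|\le N$ {\em low} and the others {\em high}. Let $\mathbb E$ be
the space of real Cauchy data of the low orders. It has dimension $2m$, where
$m=2N+1$, and carries the symplectic form
$\Omega(u,v)=\int_{\mathcal S}(uv_y-vu_y)\,dx$. Let $G=Sp(\mathbb E)$. On a horizontal
line in the background, a real solution is described by its low data $c\in\mathbb E$
and by two high parts $\up,\dn\in L^2(\mathcal S)$, which decay upward and downward
respectively. A {\em spacer} is a background layer. If its thickness is $t$, it maps
$c$ to $P_tc$ with $P_t\in G$, and damps each high part by an operator $Q_t$. Since
$\|Q_t\|=e^{-\kappa_{N+1}t}$ and $\|P_t^{\pm1}\|\le Ce^{t\re\kappa_N}$,
\begin{equation}\label{theta}
\theta_t=\|Q_t\|\max(\|P_t\|,\|P_t^{-1}\|)\to0\quad\mbox{as }t\to\infty .
\end{equation}

We give each block a bottom and a top face. The function $V-k^2$ and its
perturbations are supported between the faces, at distance at least $1$ from them. The
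data $c,\up$ on the bottom face and $\dn$ on the top face determine a unique solution.
Indeed, let $u_0$ be the background solution with these data. Then $u$ has the same
data exactly when $u-u_0$ extends to an element of $e^{\tau y}H^2$, so
\[
u=u_0-(\triangle+V)^{-1}\big((V-k^2)u_0\big).
\]
The remaining data on the faces are bounded linear functions of the given ones, and
depend smoothly on $V\in L^\infty$.

Let $u_c$ be the solution with low data $c$ at the bottom and no high wave entering
either face. Its low data at the top define the {\em transfer matrix} $M(V)$. The form
$\Omega$ is conserved, and vanishes on pairs of waves decaying in the same direction.
Hence $M(V)\in G$. Call a block {\em regular} if $V\mapsto M(V)$ is a submersion there,
and let $\mathcal R\subset G$ be the open set of transfer matrices of regular blocks.
Green's formula gives
\begin{equation}\label{deriv}
\Omega(Mc',\delta M\,c)=-\int\delta V\,u_cu_{c'} .
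\end{equation}
So a block is regular if the products $u_cu_{c'}$, over unordered pairs from a basis of
$\mathbb E\otimes\mathbb C$, are linearly independent on the layer where perturbations
are allowed.

The low background modes are $e_\zeta=e^{\zeta\cdot(x,y)}$ with
$\zeta=(i\xi_j,\pm\kappa_j)$ and $|j|\le N$. They satisfy $\Omega(e_\zeta,e_{\zeta'})=0$
unless $\zeta'=-\zeta$. Let $\mathcal C$ be the subgroup of $G$ which is diagonal in
this basis. It contains every $P_t$.

\begin{lemma}\label{lem:regular}
There is a matrix $M_*\in\mathcal R\cap\mathcal C$.
\end{lemma}

\begin{proof}
An unordered pair of points on the conic $\zeta\cdot\zeta=-k^2$ is determined by its sum
$s$, if $s\neq0$. This is because both points lie on the line $2s\cdot\zeta=s\cdot s$,
which meets the conic at most twice. Thus the products $e_\zeta e_{\zeta'}$ with
$\zeta+\zeta'\ne0$ are distinct exponentials. Under (\ref{deriv}), the tangent space of
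$\mathcal C$ consists of the symmetric forms whose only nonzero entries are at the pairs
$(\zeta,-\zeta)$. It follows that $M$ is transversal to $\mathcal C$ at the trivial block
$V=k^2$ with faces $y=0$ and $y=5$.

Let $V_*=2\chi(y)\cos\xi_Jx$, where $J>2N$ and $\chi\ge0$ is a bump supported in a short
subinterval of $(1,2)$. By (\ref{deriv}), the derivative of $M$ in the direction $V_*$
vanishes. By transversality, there is a smooth curve $V_\eps=k^2+\eps V_*+O(\eps^2)$
with $M(V_\eps)\in\mathcal C$. We show that $V_\eps$ is regular for small $\eps\ne0$.

Its solutions are $u_\zeta=e_\zeta+\eps\dot u_\zeta+O(\eps^2)$. For
$\zeta=(i\xi_j,\kappa)$ and $3<y<4$,
\[
\dot u_\zeta=\sum_{l=j\pm J}\frac{e^{i\xi_lx-\kappa_ly}}{2\kappa_l}
\int\chi(t)e^{(\kappa_l+\kappa)t}\,dt .
\]
The integrals are nonzero because the support of $\chi$ is short. Thus
$u_\zeta u_{-\zeta}=1+\eps h_\zeta+O(\eps^2)$, where $h_\zeta$ is a nonzero combination
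of exponentials. Each of their exponents is the sum of $\pm\zeta$ and a high point of the
conic. These exponents are nonzero. They differ from those of any other pair
$\pm\zeta'$, and from all sums of two low points.

Fix one low point $\zeta_1$. Consider the products $u_\zeta u_{\zeta'}$ with
$\zeta+\zeta'\neq0$, the product $u_{\zeta_1}u_{-\zeta_1}$, and, for the other pairs
$\pm\zeta$, the quotients $(u_\zeta u_{-\zeta}-u_{\zeta_1}u_{-\zeta_1})/\eps$. As
$\eps\to0$ they converge on $3<y<4$ to the linearly independent functions
$e_\zeta e_{\zeta'}$, $1$ and $h_\zeta-h_{\zeta_1}$. So all the products are independent
for small $\eps\neq0$.
\end{proof}

\subsection{Stacking}
Blocks interact through their high orders, so their transfer matrices do not simply
multiply. We show that regular blocks can be retuned to cancel this interaction.

A {\em stack} is a finite succession of blocks and spacers. It may rest on a half-space
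of vacuum. Its inputs are the low data $c_0$ at the bottom, the high wave $e$ entering at
the bottom, and the high wave $\dn$ entering at the top. For the stacks built below,
these determine a unique solution. We write its state at the top as
\begin{equation}\label{stack}
c=\tilde c+E_1\dn,\qquad\up=E_2\tilde c+E_3\dn+F_2e,\qquad
\tilde c=T(c_0+F_1e).
\end{equation}
Here $T\in G$ by conservation of $\Omega$. Since $T$ is invertible, any linear response
can be written in this form. Put $E=(E_1,E_2,E_3)$.

\begin{lemma}\label{lem:stack}
{\rm(a)} If $M$ is the transfer matrix of any block, then $M_*P_tM\in\mathcal R$ for all
large $t$.

{\rm(b)} Let $\mathcal K$ have compact closure in $\mathcal R$, and let $\eps>0$. There
is $t_0$ such that for every $s$, all $M_1,\dots,M_s\in\mathcal K$ and all
$t_1,\dots,t_s\ge t_0$, some stack resting on vacuum has
\[
T=P_{t_s}M_s\cdots P_{t_1}M_1P_{t_0},\qquad\|E\|,\ \|F_1\|,\ \|F_2\|\le\eps .
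\]
\end{lemma}

\begin{proof}
Let $\sigma=\|T^{-1}\|\,\|F_2\|$. Adding a spacer on top leaves $F_1$ unchanged, and
replaces $T,E_1,E_2,E_3,F_2$ by
\[
P_tT,\quad P_tE_1Q_t,\quad Q_tE_2P_t^{-1},\quad Q_tE_3Q_t,\quad Q_tF_2 .
\]
So $\|E\|$, $\|F_2\|$ and $\sigma$ are multiplied by at most $\theta_t$.

Now add on top a block $V$ close to a fixed regular block. The wave which it sends down
is $\dn=R_1c+R_2\up+R_3\dn_{\rm new}$, with bounded operators $R_i(V)$. Substituting
(\ref{stack}) gives
\[
(I-R_1E_1-R_2E_3)\dn=(R_1+R_2E_2)\tilde c+R_2F_2e+R_3\dn_{\rm new}.
\]
For small $\|E\|$ this is uniquely solvable. The state at the new top is then a bounded
linear function of $(\tilde c,F_2e,\dn_{\rm new})$ which depends smoothly on $(V,E)$.
Hence the new stack has
\[
T'=\Phi(V,E)\,T,\qquad\mbox{with $\Phi$ smooth and }\Phi(V,0)=M(V),
\]
and
\[
\|E'\|\le C,\qquad\|F_1'-F_1\|\le C\sigma,\qquad\|F_2'\|\le C\|F_2\|,\qquad
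\sigma'\le C\sigma .
\]
The constant does not depend on the old stack. Because $T,T'\in G$, the map
$\Phi(\cdot,E)$ takes values in $G$. It is $C^1$-close to the submersion $M$. By the
inverse function theorem, for all small $\|E\|$ it attains every matrix in a fixed
neighborhood of the matrix of the regular block, at a point where it is a submersion.

For (a), apply this to the given block followed by a long spacer, and choose $V$ with
$\Phi(V,E)=M_*$. The resulting stack is itself a regular block.

For (b), cover $\overline{\mathcal K}$ by finitely many such neighborhoods, and decrease
$\eps$ so that $\|E\|\le\eps$ is small enough for all of them. Start with a spacer of
thickness $t_0$ on vacuum. It has $T=P_{t_0}$ and $F_1=0$, while $\|E\|$, $\|F_2\|$ and
$\sigma$ are $O(\theta_{t_0})$. At step $i$, add a block with $\Phi(V,E)=M_i$ and a
spacer of thickness $t_i$. If $t_0$ is large, (\ref{theta}) shows that each step restores
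$\|E\|\le\eps$ and at least halves $\|F_2\|$ and $\sigma$. The changes in $F_1$ then add
up to $O(\theta_{t_0})$.
\end{proof}

\subsection{Attainable transfer matrices}
For each $n_0\le n<N$, let $M^{(n)}$ be the transfer matrix of a block with a descent at
$n$. By Lemma \ref{lem:stack}(a), we can fix an open set $\mathcal K$ with compact closure
in $\mathcal R$ which contains $M_*$ and, for each such $n$, a matrix $M_*P_tM^{(n)}$.

\begin{lemma}\label{lem:group}
For every $t_0$, the semigroup $\Gamma$ generated by the sets $P_t\mathcal K$, $t\ge t_0$,
is all of $G$.
\end{lemma}

\begin{proof}
The semigroup $\Gamma$ is open. An open subsemigroup of a connected group which contains
the identity is the whole group, so it suffices to show that $I\in\Gamma$. Decompose
\begin{equation}\label{split}
\mathbb E=\mathbb E_N^+\oplus\dots\oplus\mathbb E_{n_0+1}^+\oplus\mathbb E^0\oplus
\mathbb E_{n_0+1}^-\oplus\dots\oplus\mathbb E_N^- .
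\end{equation}
Here $\mathbb E_j^\pm$ is the plane on which $P_t=e^{\pm\kappa_jt}$, and $\mathbb E^0$
consists of the propagating orders. Choose a basis in this order, so that $\Omega$ pairs
the $i$th vector only with the $(2m+1-i)$th. Let $\Delta_i$ denote the leading principal
minor of order $i$.

{\em Step 1: block diagonal elements.} Let
$\mathcal L\cong GL_2^+(\Real)^{N-n_0}\times Sp(\mathbb E^0)$ be the identity component of
the subgroup of $G$ preserving each summand in (\ref{split}). For large $t$, the element
$P_tM_*\in\Gamma\cap\mathcal C$ has the form $AR$. Here $R$ lies in a compact torus of
$\mathcal L$, and $A$ acts as the identity on $\mathbb E^0$ and as $\lambda_j^{\pm1}$ on
$\mathbb E_j^\pm$, with $\lambda_N>\dots>\lambda_{n_0+1}>1$. Since $A$ commutes with
$\mathcal L$, the set
\[
\{Y\in\mathcal L:\ A^jY\in\Gamma\mbox{ for some }j\ge1\}
\]
is an open subsemigroup of $\mathcal L$. It contains $R$, hence an element of finite order,
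hence $I$. So it equals $\mathcal L$. Taking a suitable diagonal $Y$ near $I$, we find in
$\Gamma$ a matrix
\[
D=\operatorname{diag}(d_1,\dots,d_m,d_m^{-1},\dots,d_1^{-1}),\qquad d_1>\dots>d_m>1 .
\]

{\em Step 2: each $\Delta_i$, $1\le i\le m$, has a zero in $\Gamma$.} If the first $i$ basis
vectors end inside a summand of (\ref{split}), then $\Delta_i(Y)=0$ for some
$Y\in\mathcal L$, and Step 1 applies. Otherwise $i=2(N-n)$ with $n_0\le n<N$. For the
descent at $n$, no high wave enters the block, so its low data $c$ at the bottom are
nonzero. They lie in the span of the first $i$ basis vectors, while the first $i$
components of $M^{(n)}c$ vanish. Thus $\Delta_i(M^{(n)})=0$, and multiplication by elements
of $\mathcal C$ preserves this.

{\em Step 3: the Weyl group.} Let $U^+$ and $U^-$ be the upper and lower unitriangular
subgroups of $G$. The monomial matrices in $G$, modulo the diagonal ones, form the Weyl
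group $\mathcal W$ of signed permutations of $m$ letters. Its simple reflections are the
transpositions $s_i=(i,i+1)$, $i<m$, and the sign change $s_m$ of the last letter. The
Bruhat decomposition \cite[Section 3]{Steinberg} states that each $Y\in G$ has the form
$n^-\dot wn^+$, with $n^\pm\in U^\pm$ and $\dot w$ monomial. We call the class
$w\in\mathcal W$ of $\dot w$ the type of $Y$.

Let $\mathcal W_\Gamma$ consist of the classes of the monomial matrices in $\Gamma$. It is a
nonempty subsemigroup of a finite group, and so is a subgroup. It contains the type of every
$Y\in\Gamma$. To see this, note that $n_j^-=D^jn^-D^{-j}$ and $n_j^+=D^{-j}n^+D^j$ tend to
$I$. Since $\Gamma$ is open, for large $j$
\[
D^j\dot wD^j=\big[(n_j^-)^{-1}D\big]\,D^{j-1}YD^{j-1}\,\big[D(n_j^+)^{-1}\big]\in\Gamma .
\]

Next let $\dot w\in\Gamma$ be monomial, and let a reduced word for $w$ end in $s_i$. Then $w$
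sends the $i$th simple root to a negative root. In other words, $\dot w$ conjugates the upper
unitriangular subgroup of the corresponding copy of $SL_2$ into $U^-$. In this copy of $SL_2$,
\[
\begin{pmatrix}1&0\\ \delta&1\end{pmatrix}=
\begin{pmatrix}1&1/\delta\\0&1\end{pmatrix}
\begin{pmatrix}0&-1/\delta\\ \delta&0\end{pmatrix}
\begin{pmatrix}1&1/\delta\\0&1\end{pmatrix}.
\]
Multiplying $\dot w$ on the right by this matrix, with $\delta$ small, gives an element of
$\Gamma$ of type $ws_i$. So $ws_i$ and $s_i$ belong to $\mathcal W_\Gamma$. By induction on
the length, $\mathcal W_\Gamma$ is generated by the simple reflections which it contains.

If some $s_i$ were missing, every element of $\mathcal W_\Gamma$ would preserve the span of
the first $i$ basis vectors. Then $\Delta_i(n^-\dot wn^+)=\Delta_i(\dot w)\neq0$ throughout
$\Gamma$, contrary to Step 2. Hence $\mathcal W_\Gamma=\mathcal W$, and $\Gamma$ contains an
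antidiagonal symplectic matrix. The square of such a matrix is $-I$, so $I\in\Gamma$.
\end{proof}

Lemmas \ref{lem:stack}(b) and \ref{lem:group} together give the following result, which
applies to any lossless reciprocal device described by a transfer matrix on the low orders.

\begin{theorem}\label{universal}
For every $T\in G$ and $\eps>0$, there is a stack resting on vacuum whose response
(\ref{stack}) has the matrix $T$ and satisfies $\|E\|,\|F_1\|,\|F_2\|\le\eps$.
\end{theorem}

\begin{proof}
Take $t_0$ from Lemma \ref{lem:stack}(b), and write $TP_{t_0}^{-1}$ as a product of
generators of $\Gamma$.
\end{proof}

\subsection{The lens}
We now prove Theorem \ref{main}(ii). Let $T\in G$ be the inverse of the matrix which
propagates low Cauchy data through a vacuum layer of thickness $h+h_1$. This is the action of
Pendry's lens on the low orders. Take the stack of Theorem \ref{universal}, put vacuum on top
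of it, and illuminate it from below by an object at distance $h$. Reflection in $y$ turns
this into the arrangement of Section 2. The constants below do not depend on $\eps$.

Since $h>0$, the low incident amplitudes and the high incident wave $e$ are bounded by
$C\|g\|_{L^1}$. The high orders are evanescent both in the background and in vacuum. For them,
the outgoing condition at the top reads $\dn=r\up$, where $r$ is the diagonal operator of
Fresnel coefficients and $\|r\|\le1$. By (\ref{stack}),
\[
\|\up\|+\|\dn\|+|c-Tc_0|\le C\eps\,(|c_0|+\|e\|).
\]
It remains to choose the $m$ low reflected amplitudes so that $c$ has no incoming component.
With $Tc_0$ in place of $c$, this linear system is diagonal and invertible. Its solution has no
reflection, and the transmitted wave equals $\Pi_Kg$ at distance $h_1$ from the top, where
$K=\xi_N$.

For small $\eps$ the true system is therefore uniquely solvable, so the slab is admissible,
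and the low part of the image is $\Pi_Kg+O(\eps)\|g\|_{L^1}$. The high part of the transmitted
wave is $O(\eps)\|g\|_{L^1}$ in $L^2$ on the top face, and hence uniformly at distance $h_1>0$.
Thus
\[
\|\mathcal Ig-\Pi_Kg\|_\infty\le C\eps\|g\|_{L^1}.
\]

Finally, the coefficient of this slab is a weak-$\star$ limit of coefficients which take only
the values $1$ and $\rho_1$. The products $u\bar v$, with $u$ and $v$ in the unit ball of $H^1$
of the period cell, form a precompact subset of $L^1$. So the sesquilinear forms of the cell
problems converge in norm. The two-material slabs are eventually admissible, and their imaging
operators converge in norm from $L^1$ to $L^\infty$. By (\ref{Nlarge}),
$K>(1-\eta)K_*(a)-2\pi/a$. Since $\eta$ and $\eps$ were arbitrary, this completes the proof of
Theorem \ref{main}.

\section{Conclusions}
Translation invariant imaging by a lossless periodic dielectric slab has a sharp threshold. To
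reproduce a band of width $K$, both the period and the distance from object to image must be at
least
\[
\exp\left(\Big(\frac{\pi^2}4-o(1)\Big)\frac{K^2}{\omega^2(\rho_1-1)}\right),
\]
whatever resonances or surface gratings are used. For periodic objects, a period of this size is
also sufficient, with two materials and with arbitrarily small error.

The result has two limitations. First, the obstruction holds for periodic and localized objects
alike, but the lenses are constructed only for objects with the period of the slab, that is, for
$\alpha=0$. We do not know whether one slab can attain the same bandwidth for all quasi-momenta at
once.

Second, the theorem is asymptotic, and the construction gives no upper bound on the thickness or
on the sensitivity to perturbations. It identifies the optimal value of the design problem and
does not supply a design fit for fabrication. Absorption, the other polarization and
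three-dimensional structures would require new arguments, since the three-lines inequality depends
on the field being a real scalar function of two variables.

\end{document}
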